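\documentclass[journal,letterpaper,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\vol}{\mathop{\mathrm{vol}}\nolimits}
\newcommand{\sigmae}{{\sigma_\text{e}}}
\newcommand{\Leech}{{\Lambda_{24}}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Local Optimality of the $D_4$, $E_8$, and Leech Lattices for Sub-Nyquist Sampling, Quantization, and Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a process with constant, isotropically bandlimited spectrum, sphere packing and sphere covering identify the best sampling lattice at two threshold rates, but not between them. An exact formula for the second variation of the reconstruction error, valid for every lattice in dimension $d\ge4$ and every rate, reveals a third threshold, set by the circumradius of a regular simplex. Among lattices, $E_8$ is proved to be a strict local minimizer of the error when the rate is between $3/\sqrt8$ and $\sqrt2$ times the bandwidth, and a strict local \emph{maximizer} between $1$ and $3/\sqrt8$. The lattice $D_4$ undergoes a similar reversal. The Leech lattice is a strict local minimizer between $5/\sqrt{48}$ and $1$. For $E_8$ and the Leech lattice, the underlying geometric minimality holds in the same ranges against all small periodic deformations, uniformly in the period. The method also shows that all three lattices are locally optimal among periodic point sets for mean-square quantization, and for the Gaussian channel at every noise level. Global optimality is not claimed.
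\end{abstract}

\section{Introduction}

The lowest rate at which a lattice can sample an isotropically bandlimited signal without error is determined by sphere packing \cite{petersen}. Agrell and Cs\'ebfalvi \cite{agrell} studied lower rates. They expressed the error variance as the fraction of a ball that lies outside a Voronoi cell of the dual lattice, and showed that it meets a universal lower bound above a packing threshold and below a covering threshold. Between the thresholds, they compared selected lattices numerically and recommended $E_8$, for practical purposes, at every rate in dimension $8$.

In the plane, the hexagonal lattice is optimal at all rates by the moment theorem of Fejes T\'oth \cite{fejes}. The natural candidates for a higher-dimensional analogue are $E_8$ and the Leech lattice $\Leech$, which are optimal for packing \cite{viazovska,ckmrv17} and for all pair potentials that are completely monotonic in the squared distance \cite{ckmrv22}. The sampling error is not such an energy. It is not even a sum over pairs once three spectral replicas overlap, so the local theory of pair energies \cite{coulangeon} does not apply either. At the covering end, $\Leech$ is locally optimal among lattices and $E_8$ is not \cite{schurmann}; indeed, almost all small deformations improve the coverings by $D_4$ and $E_8$ \cite{dutour}. A related soft-packing problem is treated for three-dimensional lattices in \cite{edelsbrunner}.

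Integrating over the radius of the ball gives the quantization and channel coding problems \cite[Chs.~2, 3]{splag}. The best lattice quantizer is known in dimensions $3$ \cite{barnes,luo} and $4$ \cite{liu}. Nonlattice competitors, which are the subject of Gersho's conjecture \cite{gersho}, are harder to exclude. Local optimality of the body-centered cubic (BCC) quantizer under periodic perturbations was proved only recently, by Ayd{\i}n and Iacobelli and concurrently by Luo and Xie (see \cite{aydin}). We are not aware of such a result in dimension $4$, $8$, or $24$.

This paper finds the exact rates at which $D_4$ and $E_8$ cease to be locally optimal, and proves that $\Leech$ is locally optimal over all but a narrow part of the interval between its thresholds. The key observation is that, for these lattices, the intricate shape of the Voronoi cell enters the second variation only through one nonnegative factor per type of facet. What remains can be compared with a sum of squares over the regular simplices contained in the lattice. No numerical computation is needed, and the same comparison settles local optimality for quantization and coding.

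\section{Definitions and problem statement}

Throughout, $d\ge4$ and $\Lambda\subset\R^d$ is the frequency-domain lattice, i.e., $2\pi$ times the dual of the sampling lattice. Its Voronoi cell, minimum distance, covering radius, and group of linear isometries are denoted by $\Omega$, $\ell$, $R$, and $G$. The sampling rate is $r\triangleq(\vol\Omega)^{1/d}$.

Let a stationary process have variance $\sigma^2$ and a spectrum that is constant on the ball $\Delta$ of radius $\omega_0$ and zero elsewhere. By \cite[Th.~1]{agrell}, the best linear interpolator has error variance
\begin{align}\label{eq:error}
\sigmae^2=\sigma^2\,\frac{\vol(\Delta\setminus\Omega)}{\vol\Delta}.
\end{align}
Only the ratio $r/\omega_0$ matters, so we fix the scale of $\Lambda$ and vary $s\triangleq\omega_0^2$. The two thresholds of \cite{agrell} are $s=\ell^2/4$ and $s=R^2$.

For a periodic set $X$ and $x\in X$, let $\Omega_x$ be the Voronoi cell of $x$ and $B_x$ the ball of radius $\sqrt s$ about $x$. Define the \emph{aliased volume}
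\begin{align}
\alpha(X,s)\triangleq\big\langle\vol(B_x\setminus\Omega_x)\big\rangle,
\end{align}
where $\langle\cdot\rangle$ is the average over one period. For lattices, this is the numerator of \eqref{eq:error}. For other periodic sets it is not a sampling error, but it is the quantity needed for quantization and coding. Note that $\vol\Delta-\alpha$ is the volume covered by the balls, per point of $X$.

A \emph{deformation} of $\Lambda$ is a set $X=\varphi(\Lambda)$, where
\begin{align}
\varphi(p)=Mp+w(p),\qquad \det M=1,
\end{align}
and $w(p)=\sum_k\hat w(k)e^{ik\cdot p}$ is periodic under some sublattice of finite index. The sum runs over finitely many distinct characters of $\Lambda$. The \emph{size} $\delta$ of the deformation is the Lipschitz constant of $v(p)\triangleq\varphi(p)-p$. We always assume $\delta\le1/2$, so that $X$ has the same density as $\Lambda$. The operator norm of $M-I$ is at most $\delta$.

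Write $M=Oe^H$, with $O$ a rotation and $H$ symmetric and traceless. Let $\|H\|$ be the Frobenius norm, and put
\begin{align}\label{eq:norm}
\|w\|_*^2&\triangleq\Big\langle\sum_{e\in E_0}\|w(p+e)-w(p)\|^2\Big\rangle\notag\\
&=2\sum_k\|\hat w(k)\|^2\sum_{e\in E_0}(1-\cos k\cdot e),
\end{align}
where $E_0$ is a fixed finite generating set of $\Lambda$. For $D_4$, $E_8$, and $\Leech$, we take $E_0$ to be the shortest vectors.

We call $\Lambda$ \emph{stable} for a functional $J$ if there are $c,\delta_0>0$ such that
\begin{align}\label{eq:stable}
J(X)\ge J(\Lambda)+c\big(\|H\|^2+\|w\|_*^2\big)
\end{align}
for all deformations of size at most $\delta_0$, whatever their period. The last term vanishes only for rigid motions. In particular, a stable lattice is a strict local minimizer among lattices, which are always compared at equal density and up to rotation. Replacing $\varphi$ by $O^T\varphi$ multiplies the size by at most a constant and changes neither side of \eqref{eq:stable}. It therefore suffices to prove \eqref{eq:stable} for $M=e^H$.

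\section{The second variation of the error}

For each nonzero $e\in\Lambda$ with $\|e\|^2<4s$, let $t_e\triangleq(s-\|e\|^2/4)^{1/2}$ and
\begin{align}
\Gamma_e\triangleq\{z\perp e:\ \|z\|=t_e,\ e/2+z\in\Omega\}.
\end{align}
Thus $e/2+\Gamma_e$ is where the boundary of $\Delta$ crosses the face of $\Omega$ belonging to $e$. Its $(d-2)$-dimensional area $A_e$ vanishes unless that face is a facet. Summing over these $e$, define
\begin{align}\label{eq:D}
D_s(k)\triangleq\sum_e\frac{1-\cos k\cdot e}{\|e\|\,t_e}\int_{\Gamma_e}\Big(\frac{ee^T}{4}-zz^T\Big)dz.
\end{align}

Theorem~\ref{th:var} identifies $D_s$ with the second variation of $\alpha$, and Theorem~\ref{th:shear} extracts an optimality criterion from it. The first variation of the volume of a union of balls is due to Csik\'os \cite{csikos}, and integrals similar to \eqref{eq:D} occur for quantizers \cite{cvt} and spherical caps \cite{jin}. The decomposition into plane waves is standard in lattice dynamics.

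\begin{theorem}\label{th:var}
The function $M\mapsto\alpha(M\Lambda,s)$ is twice differentiable near $I$, with derivatives that are continuous in $(M,s)$. For orthonormal $a,b\in\R^d$,
\begin{align}\label{eq:shear}
\frac{d^2}{d\tau^2}\alpha\big((I+\tau ab^T)\Lambda,s\big)\Big|_{\tau=0}=\lim_{\epsilon\to0}\frac{a^TD_s(\epsilon b)a}{\epsilon^2}.
\end{align}
For deformations of size $\delta\to0$,
\begin{align}\label{eq:expansion}
\alpha(X,s)=\alpha(M\Lambda,s)&+\frac12\sum_k\hat w(k)^*D_s(k)\hat w(k)\notag\\
&+o\big(\|M-I\|^2+\|w\|_*^2\big),
\end{align}
uniformly in the period and for $s$ in compact subsets of $(0,\infty)$.
\end{theorem}

\begin{IEEEproof}
Consider first the volume $V$ of the intersection of finitely many balls $B_i$ of radius $\sqrt s$ with distinct centers $p_i$. Moving one ball gives
\begin{align}
\nabla_iV=\frac1{\sqrt s}\int_{\partial B_i}(x-p_i)\prod_{n\ne i}1_{B_n}(x)\,dx.
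\end{align}
Let $j\ne i$, $l=\|p_i-p_j\|$, and $t^2=s-l^2/4>0$. If $p_j$ moves with velocity $h$, the boundary of the cap $\partial B_i\cap B_j$ advances within $\partial B_i$ with normal velocity $\sqrt s\,(x-p_j)\cdot h/(lt)$. Hence
\begin{align}\label{eq:mixed}
\nabla_i\nabla_j^TV=\frac1{lt}\int\limits_{\partial B_i\cap\partial B_j}\!\!(x-p_i)(x-p_j)^T\!\prod_{n\ne i,j}\!1_{B_n}(x)\,dx.
\end{align}

Only two spheres of radius $\sqrt s$ contain $\partial B_i\cap\partial B_j$, so each other $\partial B_n$ meets it in a set of zero area. By dominated convergence, the differentiation is therefore valid and \eqref{eq:mixed} is continuous in the centers and in $s$. The expression is $O(t^{d-3})$ as $t\to0$, and the derivative is zero for $l^2>4s$. Since $d\ge4$, continuous differentiability persists through tangency. Translation invariance gives $\nabla_i\nabla_i^TV=-\sum_{j\ne i}\nabla_i\nabla_j^TV$. Thus all second derivatives of $V$ in the centers exist and are jointly continuous.

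Now let $s\le s_1$, and let $N$ be the set of lattice vectors of length at most $4\sqrt{s_1}$. The balls about $\varphi(p)$ and $\varphi(q)$ can meet only if $q-p\in N$. Inclusion--exclusion for the covered volume yields
\begin{align}
\alpha(X,s)&=\big\langle F_s\big((\varphi(p+\lambda))_{\lambda\in N}\big)\big\rangle,\label{eq:local}\\
F_s&\triangleq\sum_{0\in C\subseteq N,\ |C|\ge2}\frac{(-1)^{|C|}}{|C|}V_C,
\end{align}
where $V_C$ is the intersection volume of the balls indexed by $C$. The function $F_s$ is translation invariant, has the smoothness just established, and does not depend on the period. This proves the first assertion.

Let $Q$ be the Hessian form of $F_s$ at the undeformed position, extended as a Hermitian form. Since $\sum_\mu\nabla_\mu F_s=0$, its value on a plane wave $\lambda\mapsto ae^{ik\cdot\lambda}$ with $a\in\mathbb C^d$ is
\begin{align}
\sum_{e\ne0}(e^{ik\cdot e}-1)\,a^*K_ea,\qquad K_e\triangleq\sum_\lambda\nabla_\lambda\nabla_{\lambda+e}^TF_s.
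\end{align}
In $K_e$, translate each set $C$ by $-\lambda$. Every set $C'$ that contains $0$ and $e$ and whose balls have a common point then occurs $|C'|$ times, which cancels the denominator. Summing \eqref{eq:mixed} with the signs $(-1)^{|C'|}$ replaces the product of indicators by $\prod_{\lambda\ne0,e}(1-1_{B_\lambda})$. Up to a null set, this restricts the integral to $e/2+\Gamma_e$, so
\begin{align}
K_e=\frac1{\|e\|\,t_e}\int_{\Gamma_e}\Big(z+\frac e2\Big)\Big(z-\frac e2\Big)^Tdz.
\end{align}
The map $x\mapsto e-x$ preserves $\Lambda$, so $\Gamma_e=-\Gamma_e=\Gamma_{-e}$. The terms linear in $z$ vanish, $K_{-e}=K_e$, and the value of $Q$ on the plane wave is $a^*D_s(k)a$.

Constant displacements do not affect $Q$, and $a(e^{i\epsilon b\cdot\lambda}-1)/(i\epsilon)$ tends to $ab^T\lambda$ as $\epsilon\to0$. This proves \eqref{eq:shear}.

Finally, expand each term of the average \eqref{eq:local} to second order in the differences
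\begin{align}
v(p+\lambda)-v(p)=(M-I)\lambda+w(p+\lambda)-w(p).
\end{align}
They are all $O(\delta)$, so the remainder is $o(1)$ times the sum of their squared norms, uniformly in $p$ and $s$. Because $E_0$ generates $\Lambda$, the average of this sum is $O(\|M-I\|^2+\|w\|_*^2)$. The differences of $w$ have zero average, which removes the terms linear in $w$, including the cross terms with $M-I$. Distinct characters are orthogonal, so the terms quadratic in $w$ give the sum in \eqref{eq:expansion}. Subtracting the same expansion with $w=0$ completes the proof.
\end{IEEEproof}

\begin{theorem}\label{th:shear}
Let
\begin{align}\label{eq:gamma}
\gamma(s)\triangleq c_d\sum_e\frac{\|e\|A_e}{t_e}\left(\frac{d\,\|e\|^2}{2(d+1)}-s\right),
\end{align}
where $c_d\triangleq(d+1)/(2d(d-1)(d+2))$. If $\Lambda$ is a local minimizer of $\alpha(\cdot,s)$ among lattices, then $\gamma(s)\ge0$. If $G$ acts irreducibly on the traceless symmetric matrices, then
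\begin{align}\label{eq:lattice}
\alpha(e^H\Lambda,s)=\alpha(\Lambda,s)+\gamma(s)\|H\|^2+o(\|H\|^2),
\end{align}
uniformly for $s$ in compact subsets of $(0,\infty)$.
\end{theorem}

\begin{IEEEproof}
Let $(a,b)$ be a uniformly random orthonormal pair. For $z\perp e$, the fourth moments of a random orthogonal matrix give
\begin{align}
\mathbb E\,(b\cdot e)^2(a\cdot e)^2&=\frac{\|e\|^4}{d(d+2)},\\
\mathbb E\,(b\cdot e)^2(a\cdot z)^2&=\frac{(d+1)\|e\|^2\|z\|^2}{d(d-1)(d+2)}.
\end{align}
The limit in \eqref{eq:shear} replaces $1-\cos k\cdot e$ in \eqref{eq:D} by $(b\cdot e)^2/2$. Its mean is therefore
\begin{align}\label{eq:gamma2}
c_d\sum_e\frac{\|e\|A_e}{t_e}\left(\frac{d-1}{d+1}\cdot\frac{\|e\|^2}4-t_e^2\right)=\gamma(s).
\end{align}
Shears preserve density, so $\gamma(s)\ge0$ at a local minimizer.

The function $H\mapsto\alpha(e^H\Lambda,s)$ is invariant under conjugation by $G$. If this action is irreducible, the gradient at $0$ vanishes and the quadratic term is a multiple of $\|H\|^2$. A shear $I+\tau ab^T$ has $\|H\|^2=\tau^2/2+O(\tau^3)$, so the multiple equals \eqref{eq:shear} for every pair $(a,b)$. It must then equal the mean $\gamma(s)$.
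\end{IEEEproof}

\begin{example}
Take $\Lambda=\Z^d$ and let $a,b$ be the first two coordinate vectors. Only $e=\pm b$ contribute to \eqref{eq:shear}, which becomes $-t_b^{-1}\int_{\Gamma_b}z_1^2\,dz$. This is negative for $1/4<s<d/4$, so cubic sampling is not locally optimal anywhere between its thresholds. The integral over $s$ is $-1/6$. This agrees with a direct calculation: sliding adjacent layers by $\tau$ displaces their interface by about $\tau z_1$, and lowers the second moment of the cell by $\tau^2/12$ to leading order.
\end{example}

Theorem~\ref{th:shear} supplements the packing and covering criteria of \cite{agrell} with a necessary condition at every intermediate rate. The number $d\|e\|^2/(2(d+1))$ is the squared circumradius of a regular $d$-simplex with edge $\|e\|$. On average, a facet resists shear while the bandwidth is below this radius and promotes shear above it.

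\section{Optimality ranges}

Theorem~\ref{th:shear} concerns only infinitely long waves. Stability requires that $D_s(k)$ be controlled for all $k$, which is done by the next theorem.

Let $E\subset\Lambda$ be an orbit of $G$ consisting of vectors of length $l>0$. We call $E$ \emph{isotropic} if the stabilizer of $e\in E$ acts irreducibly on $e^\perp$. Define
\begin{align}
P_E(k)&\triangleq\frac14\sum_{e\in E}(1-\cos k\cdot e)\,ee^T,\\
T_E(k)&\triangleq\frac1{d-1}\sum_{e\in E}(1-\cos k\cdot e)\Big(I-\frac{ee^T}{l^2}\Big).
\end{align}
If $E$ is isotropic, $\int_{\Gamma_e}zz^Tdz$ is a multiple of the projection onto $e^\perp$. The contribution of $E$ to \eqref{eq:D} is then
\begin{align}\label{eq:orbit}
\frac{A_e}{l\,t_e}\big(P_E(k)-t_e^2\,T_E(k)\big).
\end{align}

\begin{theorem}\label{th:simplex}
Suppose that $\Lambda$ contains the vertices of a regular $m$-simplex, $2\le m\le d$, whose edge vectors belong to an isotropic orbit $E$. Put
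\begin{align}
\theta\triangleq\frac{m-1}{m+1}\cdot\frac{l^2}4.
\end{align}
Then, for all $k\in\R^d$ and $0\le u\le\theta$,
\begin{align}\label{eq:korn}
P_E(k)-u\,T_E(k)\succeq\frac{\theta-u}{4\theta/l^2+d-1}\sum_{e\in E}(1-\cos k\cdot e)\,I.
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $p_0,\ldots,p_m$ be the vertices and $\bar p$ their centroid. For $a\in\R^d$, the numbers $\beta_j=a\cdot(p_j-\bar p)$ sum to zero. Therefore
\begin{align}\label{eq:square}
0&\le\Big|\sum_j\beta_je^{ik\cdot p_j}\Big|^2\notag\\
&=-\sum_{j\ne n}\beta_j\beta_n\big(1-\cos k\cdot(p_j-p_n)\big).
\end{align}
For an edge $e=p_j-p_n$, put $z=(p_j+p_n)/2-\bar p$. Regularity gives $z\perp e$ and $\|z\|^2=\theta$, and
\begin{align}
-\beta_j\beta_n=(a\cdot e)^2/4-(a\cdot z)^2.
\end{align}

Average \eqref{eq:square} over the images of the simplex under $G$, keeping $a$ and $k$ fixed. Each edge vector becomes uniformly distributed on $E$. Conditionally on its value $e$, isotropy shows that $zz^T$ has mean $\theta(I-ee^T/l^2)/(d-1)$. It follows that $P_E\succeq\theta T_E$.

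Consequently, $P_E-uT_E\succeq(1-u/\theta)P_E$. Moreover,
\begin{align}
\sum_{e\in E}(1-\cos k\cdot e)\,I&=\frac4{l^2}P_E+(d-1)T_E\notag\\
&\preceq\Big(\frac4{l^2}+\frac{d-1}\theta\Big)P_E.
\end{align}
These two inequalities yield \eqref{eq:korn}.
\end{IEEEproof}

We now specialize to $D_4$, $E_8$, and $\Leech$, scaled as even lattices with $\ell^2=2$, $2$, and $4$. Each is similar to its dual, so the same names describe the sampling lattices. The following classical facts are used \cite[Chs.~4, 10, 21, 23]{splag}, \cite{atlas}.
\begin{itemize}
\item The rates are $r=2^{1/4}$, $1$, and $1$. Each lattice is generated by its shortest vectors and has $R^2=\ell^2/2$.
\item The shortest vectors $E_0$ form one orbit. The stabilizers are the full octahedral group, the Weyl group of $E_7$, and the Conway group $Co_2$, acting irreducibly in dimensions $3$, $7$, and $23$.
\item The vectors of squared length $6$ in $\Leech$ form one orbit $E_1$. Its stabilizer $Co_3$ acts irreducibly in dimension $23$.
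\end{itemize}

\begin{theorem}\label{th:main}
For the aliased volume $\alpha(\cdot,s)$, the following holds.
\begin{enumerate}
\item $E_8$ is stable for $1/2<s<8/9$. It is a strict local maximizer among lattices for $8/9<s<1$.
\item $\Leech$ is stable for $1<s<48/25$.
\item $D_4$ is stable for $1/2<s<3/4$, and is improved by arbitrarily small periodic deformations for $3/4<s<1$. Among lattices, it is a strict local minimizer for $1/2<s<4/5$ and a strict local maximizer for $4/5<s<1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $A_e>0$, then $\|e\|^2<4s\le4R^2=2\ell^2$. Hence only $E_0$, and $E_1$ in the case of $\Leech$, contribute to \eqref{eq:D} and \eqref{eq:gamma}.

\emph{Simplices.} Let $\varepsilon_1,\ldots,\varepsilon_d$ be the coordinate vectors. Together with $0$, the following shortest vectors form regular simplices:
\begin{align*}
D_4:&\quad \varepsilon_1+\varepsilon_j\ \ (2\le j\le4),\\
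E_8:&\quad \varepsilon_1+\varepsilon_j\ \ (2\le j\le8),\quad(\tfrac12,\ldots,\tfrac12),\\
\sqrt8\,\Leech:&\quad 4\varepsilon_1-4\varepsilon_j\ \ (2\le j\le24),\quad(3,-1,\ldots,-1).
\end{align*}
Theorem~\ref{th:simplex} thus applies to $E_0$ with $m=3$, $8$, and $24$, for which
\begin{align}\label{eq:theta}
\theta=1/4,\quad 7/18,\quad\text{and}\quad 23/25.
\end{align}
The condition $t_e^2<\theta$ reads $s<3/4$, $s<8/9$, and $s<48/25$, respectively.

In $\sqrt8\,\Leech$, take also $(5,1,\ldots,1)$ and twice the indicator vector of a Golay codeword of weight $12$ that avoids the first coordinate. Both have squared length $48$ and their inner product is $24$, so they form an equilateral triangle with $0$. Theorem~\ref{th:simplex} applies to $E_1$ with $m=2$ and $\theta=1/2$. On this orbit, $t_e^2\le R^2-3/2=1/2$ whenever $A_e>0$. Its contributions to $D_s(k)$ and $\gamma(s)$ are therefore nonnegative for all $s$.

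\emph{Irreducibility.} Let $e\in E_0$. By isotropy, a traceless symmetric matrix that commutes with the stabilizer of $e$ is a multiple of $H_e=ee^T-\ell^2I/d$. If $W$ is a $G$-invariant space of traceless symmetric matrices, the projection of $H_e$ onto $W$ is such a multiple. Hence $H_e$, and with it its whole orbit, lies in $W$ or in $W^\perp$. The matrices $ee^T$, $e\in E_0$, span the symmetric matrices: use the edges of the $d$-simplex for $E_8$ and $\Leech$, and the vectors $\varepsilon_i\pm\varepsilon_j$ for $D_4$. Thus $W$ or $W^\perp$ is zero, and \eqref{eq:lattice} holds.

\emph{Positivity of the area.} The facet of $e\in E_0$ is convex and has $e/2$ in its relative interior. Therefore $A_e>0$ if $s>\ell^2/4$ and the facet contains a point of squared norm greater than $s$. For $D_4$ and $E_8$, all facets are equivalent, so each contains a point of norm $R$. For $\Leech$, let $\bar p$ be the centroid of the $24$-simplex above, whose squared circumradius is $48/25$. Every lattice point $q$ other than its vertices $p_j$ satisfies
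\begin{align}
\|q-\bar p\|^2=\frac1{25}\sum_j\|q-p_j\|^2-\frac{48}{25}\ge\frac{52}{25}.
\end{align}
Hence $\bar p$ lies on the facet of a shortest vector. In all three cases, $A_e>0$ for $e\in E_0$ throughout the stated ranges.

\emph{Conclusion.} The statements about lattices now follow from \eqref{eq:lattice} and the sign of \eqref{eq:gamma}, since $d\ell^2/(2(d+1))$ equals $4/5$, $8/9$, and $48/25$. In the claimed stability ranges, $\gamma(s)>0$ and $t_e^2<\theta$ on $E_0$. By \eqref{eq:norm}, \eqref{eq:orbit}, and \eqref{eq:korn},
\begin{align}
\sum_k\hat w(k)^*D_s(k)\hat w(k)\ge c\,\|w\|_*^2,
\end{align}
with $c>0$ independent of the period. Inserting this and \eqref{eq:lattice} into \eqref{eq:expansion} proves \eqref{eq:stable} for small $\delta$.

It remains to exhibit the instability of $D_4$. Take $k=(0,\pi/2,\pi/2,\pi)$ and $a=(0,1,-1,0)/\sqrt2$. Over the $24$ vectors $\pm\varepsilon_i\pm\varepsilon_j$, the weights $1-\cos k\cdot e$ sum to $28$, and their products with $(a\cdot e)^2$ sum to $8$. Thus $a^TP_{E_0}a=2$ and $a^TT_{E_0}a=8$, and $a^TD_s(k)a$ is a positive multiple of $2-8(s-1/2)=8(3/4-s)$. For $3/4<s<1$, the deformation with $M=I$ and $w(p)=\tau a\cos k\cdot p$ lowers $\alpha$ for all small $\tau\ne0$.
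\end{IEEEproof}

\begin{table}
\begin{center}
\caption{Threshold values of $r/\omega_0$. Among lattices, all three are strict local minimizers of the error between the simplex and packing thresholds. Between the covering and simplex thresholds, $D_4$ and $E_8$ are strict local maximizers.}
\label{tab:rates}
\begin{tabular}{c|ccc}
\hline
Lattice & Covering & Simplex & Packing\\
\hline\hline
$D_4$ & $2^{1/4}=1.189$ & $2^{-3/4}\sqrt5=1.330$ & $2^{3/4}=1.682$\\
$E_8$ & $1$ & $3/\sqrt8=1.061$ & $\sqrt2=1.414$\\
$\Leech$ & $1/\sqrt2=0.707$ & $5/\sqrt{48}=0.722$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab:rates} restates the lattice part of Theorem~\ref{th:main} in terms of sampling rates. The ranges extend well beyond the regime of pairwise aliasing, which ends at $s=\ell^2/3$, i.e., at $r/\omega_0=1.225$ for $E_8$ and $0.866$ for $\Leech$.

For $E_8$, the value $s=8/9$ is where the spectral replicas close the shallow, simplicial holes of the lattice. Until then, $E_8$ beats every nearby lattice. Once only the deep holes remain open, every nearby lattice beats $E_8$. Hence $E_8$ is not an optimal sampling lattice at any rate with $1<r/\omega_0<3/\sqrt8$. The gain may well be too small to affect the practical recommendation in \cite{agrell}.

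\section{Other spectra, quantization, and coding}

Let $f$ be continuous on $[0,\infty)$, with a continuous derivative $f'>0$ on $(0,\infty)$. For a periodic set $X$, define
\begin{align}
J_f(X)\triangleq\Big\langle\int_{\Omega_x}f(\|y-x\|^2)\,dy\Big\rangle.
\end{align}
This functional mixes all radii, including those at which $D_4$ and $E_8$ are unstable. The stable radii nevertheless prevail whenever $f$ is concave.

\begin{theorem}\label{th:cost}
If $f$ is concave, then $D_4$, $E_8$, and $\Leech$ are stable for $J_f$. Furthermore, there is an exponent $\beta_*\in(2,\infty)$ such that, for $f(s)=s^{\beta/2}$, the lattice $E_8$ is stable if $0<\beta<\beta_*$ and is a strict local maximizer among lattices if $\beta>\beta_*$.
\end{theorem}

\begin{IEEEproof}
The average of $\vol(\Omega_x\setminus B_x)$ is $\vol\Omega-\vol\Delta+\alpha(X,s)$. Integrating against $f'$ gives
\begin{align}\label{eq:layer}
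J_f(X)-J_f(\Lambda)=\int_0^\infty\! f'(s)\big(\alpha(X,s)-\alpha(\Lambda,s)\big)ds.
\end{align}
The minimum distance of $X$ is at least $\ell/2$. Its covering radius is at most $3R/2$, because $v$ extends to a $1/2$-Lipschitz map of $\R^d$ by Kirszbraun's theorem, and $x\mapsto x+v(x)$ is then surjective. The integrand in \eqref{eq:layer} therefore vanishes outside $[\ell^2/16,\,9R^2/4]$, and the uniform expansions \eqref{eq:expansion} and \eqref{eq:lattice} can be integrated. As before, the contributions of $E_1$ are nonnegative.

Let $e/2+Z$ be the facet of $e\in E_0$, and put
\begin{align}
L&\triangleq\int_Zf'(\ell^2/4+\|z\|^2)\,dz>0,\\
u&\triangleq\frac1L\int_Z\|z\|^2f'(\ell^2/4+\|z\|^2)\,dz.
\end{align}
Since $ds=2t_e\,dt_e$, \eqref{eq:orbit} and \eqref{eq:gamma2} show that the contributions of $E_0$ to $\int f'D_s\,ds$ and $\int f'\gamma\,ds$ are
\begin{align}\label{eq:integrated}
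\frac{2L}\ell\big(P_{E_0}-uT_{E_0}\big),\quad
2c_d|E_0|\ell L\Big(\frac{d-1}{d+1}\cdot\frac{\ell^2}4-u\Big).
\end{align}
As in the proof of Theorem~\ref{th:main}, stability follows if $u<\theta$, with $\theta$ as in \eqref{eq:theta}.

If $f$ is concave, the weight $f'$ is nonincreasing, so $u$ is at most the unweighted mean of $\|z\|^2$ over $Z$. Let $\varrho$ be the radial function of $Z$. It satisfies $\varrho^2\le R^2-\ell^2/4=\ell^2/4$, with strict inequality almost everywhere because $Z$ is a polytope. In polar coordinates,
\begin{align}
u\le\frac{d-1}{d+1}\cdot\frac{\int\varrho^{d+1}}{\int\varrho^{d-1}}<\frac{d-1}{d+1}\cdot\frac{\ell^2}4.
\end{align}
For $E_8$ and $\Leech$, where $m=d$, the right-hand side is exactly $\theta$. For $D_4$, the facet is a regular octahedron with squared circumradius $1/2$. The mean of $\|z\|^2$ over it is $3/20<1/4=\theta$.

For $E_8$ and $f(s)=s^{\beta/2}$, the weight is proportional to $\|e/2+z\|^{\beta-2}$. The derivative $du/d\beta$ is the weighted covariance of $\|z\|^2$ and $\log\|e/2+z\|$, which is positive. We have $u<7/18$ at $\beta=2$, whereas $u\to1/2$ as $\beta\to\infty$. Hence $u=7/18$ at a unique $\beta_*>2$. Stability holds below $\beta_*$, and the second expression in \eqref{eq:integrated} is negative above it.
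\end{IEEEproof}

Three choices of $f$ are of particular interest.

With $f(s)=s$, the functional $J_f$ is proportional to the mean-square quantization error for a uniform source. The three lattices are thus strict local optima among periodic quantizers, in a neighborhood that does not shrink as the period grows. This is a local form of Gersho's conjecture in dimensions $4$, $8$, and $24$.

With $f(s)=-(2\pi\nu^2)^{-d/2}e^{-s/(2\nu^2)}$, the quantity $1+J_f(X)$ is the average error probability of maximum-likelihood decoding of the infinite constellation $X$ in white Gaussian noise of variance $\nu^2$ per coordinate. The three lattices are locally optimal periodic constellations for every $\nu>0$.

Finally, let a process have the spectrum $S(\|\omega\|^2)$, and let it be ideally prefiltered to $\Omega$ before sampling. The error variance is then $\sigma^2+(2\pi)^{-d}J_{-S}(\Lambda)$. Gaussian, exponential, and Mat\'ern spectra are decreasing and convex in $\|\omega\|^2$. For these spectra, with prefiltering, the three lattices are locally optimal sampling lattices at \emph{every} rate, and the reversal of Theorem~\ref{th:main} does not occur.

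\section{Conclusions}

Between the packing and covering thresholds, local optimality of $D_4$ and $E_8$ is decided by a third threshold, given by a regular simplex. Because $E_8$ and the Leech lattice contain full-dimensional regular simplices of shortest vectors, they withstand all small periodic deformations down to that rate. The same inequality makes all three lattices locally optimal for mean-square quantization and Gaussian channel coding.

The results are local, and the neighborhoods depend on the rate or on $f$. Global optimality remains open, as does the behavior exactly at the transition rates. So does local optimality of the Leech lattice for $1/\sqrt2<r/\omega_0\le5/\sqrt{48}$. Below $5/\sqrt{48}$, its two types of facets contribute to \eqref{eq:gamma} with opposite signs, so the answer among lattices depends on the ratio of their areas $A_e$.

\end{document}
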